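\documentclass[11pt]{llncs}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\def\qed{\rule{0.4em}{1.4ex}}

\begin{document}
\title{Trading colors for memory in\\ generalized reachability games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a generalized reachability game, Eve has to see each of $k$ colors,
and she may need $2^k-1$ memory states to do so.
We ask how many colors she can still ensure, in a game that she wins,
if she is given only $b$ bits of memory.
We prove that in the worst case over all finite arenas the answer is
$\Theta(b\log(2k/b))$, for every $b$ between a constant multiple of
$(\log\log k)^3$ and $k$.
Thus polynomially many states in $k$ ensure $\Theta(\log^2 k)$ colors,
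and any constant fraction of the colors requires exponential memory.
The same trade-off governs the memory Adam needs to win
when he is able to keep the number of colors seen small.
We also show that if $k \geq 2^{4j^4}$, then $j$ colors can be ensured with
only $j^{O(\log j)}$ states.
\end{abstract}

\section{Introduction}

\medskip\noindent{\bf Generalized reachability games.}
A controller that must complete $k$ tasks in a hostile environment is modelled
by a game on a graph. The controller is called Eve, the environment is called
Adam, and each task is a color that Eve has to see at least once.
Fijalkow and Horn~\cite{FH10} determined the memory needed to win these games:
in the worst case, it is $2^k-1$ states for Eve and
$\binom{k}{\lfloor k/2\rfloor}$ states for Adam.

\medskip\noindent{\bf Small controllers.}
Suppose that all tasks can be completed, but that we cannot afford $2^k-1$
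states. How many tasks can a smaller controller complete?
It can select $j$ tasks in advance and ignore the others, which costs
$2^j-1$ states, or one bit per task.
The known lower bound does not say whether this is optimal:
in the flower game used in~\cite{FH10}, a memoryless strategy already sees
$k-1$ colors.
We show that one bit per task is not optimal, and we determine the right rate
up to a constant factor, except for very small memories.

\medskip\noindent{\bf Related questions.}
The complexity of maximizing the number of colors seen is studied
in~\cite{BHP25,BFH26}, and Adam's memory for reachability sets of size two
in~\cite{Nei26}. Weakening an objective in order to save memory was
considered for games with counters in~\cite{FHKS15}.
To our knowledge, the question above has not been asked for generalized
reachability.
The closest techniques come from deterministic streaming, where
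approximating the number of distinct items~\cite{CK16} and naming an item
absent from the stream~\cite{Sto23} both require large space.
We borrow ideas from Stoeckl's work on the latter problem, and point them out
where they are used.

\section{Definitions}

We write $[k]$ for $\set{1,\ldots,k}$, and $\log$ for the logarithm in base $2$.
An \emph{arena} is a finite directed graph without dead ends, each of whose
vertices belongs to Eve or to Adam.
A \emph{generalized reachability game with $k$ colors}, or simply a game,
consists of an arena, an initial vertex and sets of vertices $F_1,\ldots,F_k$.
A vertex of $F_c$ \emph{has color} $c$; a vertex may have several colors or none.
The players build an infinite path from the initial vertex, called a
\emph{play}, the owner of the current vertex choosing the next one.
Eve wins the play if it sees all $k$ colors, and Adam wins it otherwise.
A \emph{strategy} chooses the moves of a player as a function of the history.
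It \emph{ensures} a property if all plays consistent with it have this property.
A player \emph{wins the game} if he or she can ensure winning the play.

We use the memory model of~\cite{FH10}.
A strategy \emph{with $m$ states} is given by a set $Q$ of size at most $m$,
an initial state, an update function mapping a state and an edge to a state,
and a next-move function $\nu$. In vertex $v$ and state $q$, the player moves
to $\nu(v,q)$. All these data may depend on the game.
A strategy \emph{with $b$ bits} is a strategy with $2^b$ states.
Recall that in a game with a single color, the winner has a
\emph{memoryless} winning strategy, that is, one with a single state.

\medskip\noindent{\bf Trade-off functions.}
For $1\leq j\leq k$, we define two numbers:
\begin{itemize}
  \item $\mem_E(k,j)$ is the least $m$ such that, in every game with $k$ colors
  won by Eve, she can ensure that at least $j$ colors are seen using $m$ states;
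  \item $\mem_A(k,j)$ is the least $m$ such that, in every game with $k$ colors
  where Adam can ensure that fewer than $j$ colors are seen,
  he can win using $m$ states.
\end{itemize}
In both cases, a player gives up part of what he or she could achieve in
exchange for a smaller strategy. The case $j=k$ is the one solved
in~\cite{FH10}. Ignoring all but $j$ colors gives
$\mem_E(k,j)\leq 2^j-1$ and $\mem_A(k,j)\leq\binom{j}{\lfloor j/2\rfloor}$.
We write $\col(k,b)$ for the largest $j$ such that $\mem_E(k,j)\leq 2^b$.

\begin{example}
Arrange nine colors in three rows of three.
Eve records which rows have been touched, until two of them have;
this takes $4$ states. She then records which colors of the remaining row have
been seen, until all three have; this takes $3\cdot 7$ states.
Every play that sees nine colors completes this process, and completing it
takes at least five colors. By Lemma~\ref{lem:product} below,
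$\mem_E(9,5)\leq 25<2^5-1$.
The saving comes from letting the play decide which colors are counted.
\end{example}

\medskip\noindent{\bf Contributions.}
\begin{itemize}
  \item For both players, the number of bits required is of order
  $j/\log(2k/j)$, up to an additive term $O(\log^3(2j))$
  (Theorem~\ref{thm:main}). For instance, for fixed $0<\alpha<1$,
  the number of states is $2^{\Theta(k)}$ for $j=\lceil\alpha k\rceil$ and
  $2^{\Theta(j/\log j)}$ for $j=\lceil k^\alpha\rceil$.
  The arenas giving the lower bounds are large: their size is exponential in
  $k$ for Eve, and up to doubly exponential for Adam.

  \item It follows that $\col(k,b)=\Theta(b\log(2k/b))$ whenever
  $K(\log\log 4k)^3\leq b\leq k$, for a constant $K$
  (Corollary~\ref{cor:bits}). Some lower limit on $b$ is necessary,
  since the estimate is false for $b\leq\log\log k$.

  \item If $k\geq 2^{4j^4}$, both players need only $j^{O(\log j)}$ states
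  (Theorem~\ref{thm:quasi}).

  \item On arenas with $O(k^3)$ vertices we prove a weaker lower bound for Eve,
  which still shows that a constant fraction of the colors requires
  $2^{\Omega(k)}$ states (Theorem~\ref{thm:small}).
\end{itemize}

\medskip\noindent{\bf Outline.}
Section~\ref{sec:main} establishes the general trade-off.
Section~\ref{sec:special} treats games with very many colors, and then games on
small arenas.

\section{The trade-off between colors and memory}
\label{sec:main}

This section is devoted to the following result.

\begin{theorem}[Trade-off for both players]
\label{thm:main}
There is a constant $C\geq1$ such that for all $1\leq j\leq k$ and $P\in\set{E,A}$,
$$\frac{j}{6\log(2k/j)}-1\ \leq\ \log\mem_P(k,j)\ \leq\
C\left(\frac{j}{\log(2k/j)}+\log^3(2j)\right).$$
\end{theorem}

For the upper bound, we build an automaton that tells words containing all
colors from words containing few of them. Its basic component, a sieve, never
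counts a color twice. We then chain many sieves, forgetting each one when it
stops, in such a way that only a small part of what is counted is repeated.
For the lower bounds, we give one game for each player. In both, a strategy
with $b$ bits lets $b+1$ colors stand in for half of the remaining ones.

\subsection{Separators}

A \emph{$(k,j)$-separator} is a complete deterministic automaton over an
alphabet of $k$ letters, with a single accepting state, which is absorbing,
such that:
\begin{itemize}
  \item every word containing all $k$ letters is accepted;
  \item every accepted word contains at least $j$ distinct letters.
\end{itemize}
Its \emph{size} is its number of non-accepting states.
A $(k,j)$-separator yields a $(k',j')$-separator of the same size for all
$k'\geq k$ and $j'\leq j$, by ignoring the additional letters.
The next lemma is the usual argument for separating automata,
familiar from parity games~\cite{BC18}.

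\begin{lemma}[From separators to strategies]
\label{lem:product}
Let $1\leq j\leq k$. If there is a $(k,j)$-separator of size $m$, then
$\mem_E(k,j)\leq m$ and $\mem_A(k,j)\leq m$.
\end{lemma}

\begin{proof}
Identify the letters with the colors. Let the separator read the colors of each
visited vertex in increasing order, starting with the initial vertex.
On the product of the arena with the separator, consider the game where Eve has
to reach the accepting state. Its winner has a memoryless winning strategy,
which is a strategy in the original arena using the separator as memory.

If Eve wins the original game, then she wins the product game, and the
resulting strategy ensures $j$ colors.
If Adam can ensure fewer than $j$ colors, then he wins the product game, and
the resulting strategy ensures that some color is never seen.
Finally, the accepting state can be replaced in the memory by any other state:
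Eve has already seen $j$ colors when she reaches it, and Adam never reaches it.
\hfill\qed
\end{proof}

\subsection{Sieves}

A \emph{sieve of length $\ell\geq1$} over an alphabet $\Gamma$ is a sequence
$\cS_0,\ldots,\cS_\ell$ of families of non-empty subsets of $\Gamma$, with
$\cS_0=\set{\Gamma}$, satisfying the following condition:
for all $i<\ell$, $M\in\cS_i$ and $c\in M$, some $M'\in\cS_{i+1}$ is included
in $M\setminus\set{c}$. We fix such an $M'$ for each $(i,M,c)$.
The \emph{size} of the sieve is $\sum_i|\cS_i|$.

A sieve reads letters, starting in state $(0,\Gamma)$.
In state $(i,M)$, a letter outside $M$ changes nothing.
Reading a letter $c\in M$ is called a \emph{hit}, and leads to $(i+1,M')$.
The sieve \emph{stops} after its $\ell$-th hit.
By induction, the current set contains none of the letters read so far. Hence:
\begin{description}
  \item[(S1)] the letters of the hits are pairwise distinct;
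  \item[(S2)] at any time, including when the sieve has stopped,
  there is a letter of $\Gamma$ that it has not read.
\end{description}
In particular, a sieve that accepts when it stops is a $(|\Gamma|,\ell)$-separator.

A sieve is a deterministic algorithm for finding a missing item, in the sense
of Stoeckl~\cite{Sto23}. His algorithm works in stages: it divides the
candidates into parts, waits until one untouched part is left, and divides this
part again. We use a variant that keeps many parts from one stage to the next,
chosen so that together they have a short description.

\begin{lemma}[Sieves from forests]
\label{lem:sieve}
For all integers $a,t\geq1$, there is a sieve of length $2at$ over $a4^t$
letters, of size at most $2^{36a+4t}$.
\end{lemma}

\begin{proof}
Draw side by side $4a$ complete $4$-ary trees, with nodes at depths
$0,\ldots,t-1$. Let $\Gamma$ be the set of their $a4^t$ leaves.
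We regard each node as one of its own ancestors.
For a set $A$ of nodes of the same depth, let $\Gamma(A)$ be the set of leaves
with an ancestor in $A$, and let $w(A)$ be the number of nodes that are
ancestors of some node of $A$. We call $A$ \emph{light} if $w(A)\leq 8a+t$.

For $i=2a\delta+h$ with $0\leq\delta<t$ and $0\leq h<2a$, let $\cS_i$ consist of
the sets $\Gamma(A)$ where $A$ is a light set of $4a-h$ nodes of depth $\delta$.
Let $\cS_{2at}$ consist of the light sets of $2a$ leaves.
We have $\cS_0=\set{\Gamma}$.

Consider $i=2a\delta+h$ and $A$ as above, and $c\in\Gamma(A)$.
Remove the ancestor of $c$ from $A$, to obtain a light set $B$ with
$\Gamma(B)\subseteq\Gamma(A)\setminus\set{c}$.
If $|B|>2a$ or $\delta=t-1$, then $\Gamma(B)\in\cS_{i+1}$ and we are done.
Otherwise $|B|=2a$, and we split $B$ into its $a$ leftmost nodes $B_1$ and its
$a$ rightmost nodes $B_2$.
The descendants of a node at a given depth are consecutive, so a node with
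descendants in both $B_1$ and $B_2$ is an ancestor of the last node of $B_1$.
There are at most $t$ such nodes, whence
$$w(B_1)+w(B_2)\leq w(B)+t\leq 8a+2t.$$
Choose a half $B_r$ with $w(B_r)\leq 4a+t$, and let $A'$ be the set of the $4a$
children of its nodes. Then $w(A')\leq 8a+t$, so $\Gamma(A')\in\cS_{i+1}$,
and $\Gamma(A')\subseteq\Gamma(B)$.

It remains to bound the size. Each light set is used for at most one index $i$,
and it is determined by its set of ancestors. The latter is described by $4a$
bits saying which roots it contains, followed, for each of its nodes in
breadth-first order, by $4$ bits saying which children it contains.
Padding with zeros gives an injective encoding on $4a+4(8a+t)=36a+4t$ bits.
\hfill\qed
\end{proof}

\subsection{Chaining sieves}

Sieves alone cannot give Theorem~\ref{thm:main}.
Indeed, a deterministic algorithm that reads $\ell$ items from a set of size
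$n>\ell$ and names an unread item needs
$\Omega(\sqrt{\ell}+\ell/\log(2n/\ell))$ bits~\cite[Theorem~11]{Sto23}.
So a sieve of length $\ell$ has size $2^{\Omega(\sqrt{\ell})}$, however large
its alphabet.

A separator does not have to name an unread letter, and this allows it to be
much smaller. The idea is to split the computation into two halves.
In the first half, we count the hits according to some label of their letters.
In the second half, we listen only to the letters with the rarest label.
Few hits of the first half can then be repeated in the second one.
We apply this recursively, with a new label for each split.
(A recursion of logarithmic depth is also used for missing items
in~\cite{CS23}, but there it relies on randomness.)

\begin{lemma}[Chaining]
\label{lem:chain}
Suppose that there is a sieve of length $\ell$ and size $m$ over $\Gamma$.
Let $d\geq1$ and $s\geq2$ be integers, and let $L=2^d$.
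There is a separator over $|\Gamma|^Ls^{L-1}$ letters, of size at most
$L\cdot m\cdot(L\ell)^{sd}$, such that every accepted word contains
\begin{enumerate}
  \item at least $\left(1-\frac{d}{2s}\right)L\ell$ distinct letters, and
  \item at least $L^{1/4}$ distinct letters.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a complete binary tree of height $d$. Its leaves, numbered
$1,\ldots,L$ from left to right, are called \emph{rounds}.
A letter $x$ is a tuple with a component $x_i\in\Gamma$ for each round $i$ and
a label $x_u\in[s]$ for each of the $L-1$ internal nodes $u$.

\smallskip\noindent\emph{The automaton.}
It goes through the rounds in order. Once the rounds in the left subtree of a
node $u$ are over, it fixes a value $e_u\in[s]$, specified below.
A letter $x$ is \emph{eligible} in round $i$ if $x_u=e_u$ for every node $u$
that has $i$ in its right subtree.

In round $i$ the automaton runs a new copy of the sieve.
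When it receives an eligible letter $x$, it gives $x_i$ to this sieve;
it ignores the other letters. If this causes a hit of the sieve, we speak of a
hit \emph{with letter $x$}. The round is over when the sieve stops,
and the automaton accepts when round $L$ is over.

For $e\in[s]$, let $N(u,e)$ be the number of hits in the rounds of the left
subtree of $u$ whose letter satisfies $x_u=e$.
The value $e_u$ is the least $e$ minimizing $N(u,e)$.

During round $i$, it suffices to store $i$, the state of the current sieve, and
the current values of the counters $N(u,e)$ for the $d$ internal nodes $u$
above $i$. A counter takes at most $L\ell/2+1\leq L\ell$ values.
This gives the bound on the size.

\smallskip\noindent\emph{A word containing all letters is accepted.}
Consider a word that is not accepted, and let $i$ be the round in progress at
its end. We construct a letter $y$ that it does not contain.
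For each $i'\leq i$, let $y_{i'}$ be an element of $\Gamma$ that the sieve of
round $i'$ has not read; it exists by (S2).
Let $y_u=e_u$ whenever $e_u$ has been fixed.
Choose the other components arbitrarily.
Then $y$ is eligible in all rounds $i'\leq i$.
If it had been received during round $i'$, the sieve of this round would have
read $y_{i'}$. So $y$ does not occur in the word.

\smallskip\noindent\emph{First bound.}
Consider an accepted word. It produces exactly $L\ell$ hits.
Call a hit \emph{repeated} if a later hit has the same letter $x$.
By (S1), these two hits belong to different rounds $i<i'$.
Let $u$ be the lowest common ancestor of $i$ and $i'$.
Since $x$ is eligible in round $i'$, we have $x_u=e_u$, so the earlier hit is
counted in $N(u,e_u)$.

By the choice of $e_u$, the number $N(u,e_u)$ is at most a fraction $1/s$ of
the hits in the left subtree of $u$.
For each of the $d$ levels of internal nodes, the left subtrees of the nodes of
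this level contain $L\ell/2$ hits in total.
So at most $dL\ell/(2s)$ hits are repeated.
The other hits have pairwise distinct letters.

\smallskip\noindent\emph{Second bound.}
We keep the same word, and write $H$ for Shannon entropy.
For a node $u$, choose uniformly a hit in the rounds below $u$, and let $Z_u$
be its letter. Suppose that $u$ has children $u'$ and $u''$, and let $D$ tell
below which child the hit lies. Then $D$ is a uniform bit.
With probability at least $\frac12(1-\frac1s)\geq\frac14$, the label of $Z_u$
at $u$ differs from $e_u$. Such a letter can only come from the left subtree,
so $H(D\mid Z_u)\leq 3/4$. Therefore
$$H(Z_u)=H(Z_u\mid D)+H(D)-H(D\mid Z_u)\geq
\frac{H(Z_{u'})+H(Z_{u''})}{2}+\frac14.$$
By induction, the entropy at the root is at least $d/4$.
Hence the hits have at least $2^{d/4}=L^{1/4}$ distinct letters.
\hfill\qed
\end{proof}

\subsection{Upper bounds}

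Together with Lemma~\ref{lem:product}, the following lemma gives the upper
bound of Theorem~\ref{thm:main}. Note that the resulting memory is updated from
the colors alone, by a rule that does not depend on the arena.

\begin{lemma}[Small separators]
For all $1\leq j\leq k$, there is a $(k,j)$-separator of size
$2^{O(j/\log(2k/j)+\log^3(2j))}$.
\end{lemma}

\begin{proof}
Let $\lambda=\log(2k/j)$. If $\lambda<9$, we record which of the first $j$
letters have been read, and accept when all have.
This takes at most $j\leq 9j/\lambda$ bits.
We now assume that $\log(k/j)\geq8$, and set
$$T=\min\left(j,\left\lfloor\tfrac18\log(k/j)\right\rfloor\right),\qquad
s=\lceil\log j\rceil+1,\qquad a=\max\left(s,\lceil j/T\rceil\right).$$
We have $T\geq1$, $j2^{8T}\leq k$, $s\leq a\leq j$ and $aT\geq j$.
Moreover $T\geq\min(j,\lambda/32)$, so $a=O(j/\lambda+\log(2j))$.
There are two cases.
\begin{itemize}
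  \item If $T\leq a$, we use the sieve of Lemma~\ref{lem:sieve} with $t=T$.
  It has $a4^T\leq k$ letters, length $2aT\geq j$ and size at most $2^{40a}$.

  \item If $T>a$, let $d$ be least such that $L=2^d$ satisfies $La\geq T$.
  Then $La<2T$ and $1\leq d\leq\lceil\log j\rceil<s$.
  Take the sieve of Lemma~\ref{lem:sieve} with $t=a$, whose length is
  $\ell=2a^2$, and apply Lemma~\ref{lem:chain}.
  As $s\leq a\leq 2^a$, the number of letters is at most
  $$(a\,4^as)^L\leq 2^{4aL}\leq 2^{8T}\leq k.$$
  By the first bound of that lemma, an accepted word contains at least
  $L\ell/2=La^2\geq Ta\geq j$ distinct letters.
  Finally $L\ell<4Ta\leq4j^2$, so the logarithm of the size is at most
  $d+40a+sd\log(4j^2)=O(a+\log^3(2j))$. \hfill\qed
\end{itemize}
\end{proof}

\subsection{Lower bounds}

In the game for Eve, she must repeatedly offer a large set of colors, from
which Adam picks one. The analysis adapts the halving argument behind
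Stoeckl's lower bound~\cite{Sto23}.

\begin{lemma}[Lower bound for Eve]
\label{lem:eve}
For every $k$, there is a game with $k$ colors won by Eve such that, for all
integers $1\leq z\leq k$, no strategy with fewer than $2^z$ states ensures more
than $z\log(4k/z)$ colors.
\end{lemma}

\begin{proof}
Eve has a vertex for each set $R\subseteq[k]$. The initial vertex is $[k]$, and
$\emptyset$ only has a self-loop. From $R\neq\emptyset$, the play goes as follows:
\begin{itemize}
  \item Eve moves to a vertex $(R,M)$, where $M\subseteq R$ and $|M|>|R|/2$;
  \item Adam moves to a vertex $(R,M,c)$, where $c\in M$; this vertex has color $c$;
  \item the play returns to $R$ if $|M\setminus\set{c}|>|R|/2$,
  and goes to $M\setminus\set{c}$ otherwise.
\end{itemize}
No other vertex has a color.
Eve wins by always taking for $M$ the set of colors not yet seen.
By induction this move is available as long as some color is unseen,
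and each time it produces a new color.

Consider a strategy with $m<2^z$ states.
From a given $R\neq\emptyset$, it can only offer $m$ different sets $M$.
The probability that $z$ independent uniform elements of $R$ all avoid one
given such set is less than $2^{-z}$.
So there is a set $X_R\subseteq R$ of size at most $z$ meeting all of them.
Adam always picks his color in $M\cap X_R$.

Let $R_0\supsetneq R_1\supsetneq\cdots$ be the distinct sets $R$ visited by the
resulting play. We have $|R_i|\leq k/2^i$.
Let $t=\lceil\log(k/z)\rceil$, so that $|R_t|\leq z$ if $R_t$ exists.
All colors seen belong to $X_{R_0}\cup\cdots\cup X_{R_{t-1}}\cup R_t$, where
undefined terms are omitted. This set has size at most
$z(t+1)\leq z\log(4k/z)$.
\hfill\qed
\end{proof}

In the game for Adam, he must recognize the vertex the play came from in a list
supplied by Eve. A gadget of this kind is used by Ohlmann~\cite{Ohl22} to
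characterize positional objectives. The final counting step is the one used for
the subset avoidance problem in~\cite{CGS22}.

\begin{lemma}[Lower bound for Adam]
\label{lem:adam}
Let $z,j,k$ be integers with $1\leq z\leq k$ and $z\log(4k/z)<j\leq k$.
There is a game with $k$ colors where Adam can ensure that fewer than $j$
colors are seen, but has no winning strategy with fewer than $2^z$ states.
\end{lemma}

\begin{proof}
Eve's vertices are the sets $S\subseteq[k]$ with $|S|<j$, and the colors of
the vertex $S$ are its elements.
Adam's vertices are the non-empty families $\cW$ of such sets, and have no color.
From $S$, Eve can move to any of her vertices $S'\supseteq S$, or to any $\cW$
such that $S\in\cW$. From $\cW$, Adam can move to any member of $\cW$.
The initial vertex is $\emptyset$.

If Adam always returns to the vertex the play just came from, then the visited
vertices of Eve form a chain for inclusion. So fewer than $j$ colors are seen.

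Consider now a strategy for Adam with a set $Q$ of $m<2^z$ states and next-move
function $\nu$. Let $t=\lceil\log(k/z)\rceil$, so that $(t+1)z<j$.
Eve plays in phases, with the following invariant.
After $i\leq t$ phases, the play is in a vertex $S$ of size $iz$, and the set
$R$ of unseen colors has size at most $k/2^i$.
If $|R|\leq z$, she moves to $S\cup R$ and wins.
Otherwise $i<t$, and she plays one more phase, as follows.

Let $\cW_1=\set{S\cup X\mid X\subseteq R,\ |X|=z}$.
As long as $\cW_h$ is non-empty, let
$$\cC_h=\set{\nu(\cW_h,q)\mid q\in Q}\qquad\text{and}\qquad
\cW_{h+1}=\cW_h\setminus\cC_h.$$
Let $\cW_p$ be the last non-empty family.
The families $\cC_1,\ldots,\cC_p$ partition $\cW_1$ and have at most $m$
members each, so $p>2^{-z}\binom{|R|}{z}$.

Eve goes through these families \emph{backwards}.
She moves from $S$ to any member of $\cW_p$, and then to $\cW_p$.
From $\cW_h$, whatever his memory state, Adam moves to a member of $\cC_h$.
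If $h>1$, this member belongs to $\cW_{h-1}$, and Eve moves to $\cW_{h-1}$.
The phase ends in a member of $\cC_1$, which has size $(i+1)z$.

During this phase Adam has visited $p$ distinct members of $\cW_1$.
So the set $U\subseteq R$ of newly seen colors satisfies
$$2^{-z}\binom{|R|}{z}<p\leq\binom{|U|}{z}\leq
\left(\frac{|U|}{|R|}\right)^z\binom{|R|}{z}.$$
Thus $|U|>|R|/2$, which restores the invariant.
Eve wins after at most $t$ phases.
\hfill\qed
\end{proof}

We can now complete the proof of the main theorem.

\begin{proof}[of Theorem~\ref{thm:main}]
Only the lower bound remains. Let $m=\mem_P(k,j)$, $z=\lfloor\log m\rfloor+1$
and $\lambda=\log(2k/j)\geq1$. It suffices to show that $y=j/z$ is at most
$6\lambda$. This is clear if $z\geq j$.
Otherwise, since $m<2^z$, Lemma~\ref{lem:eve} or Lemma~\ref{lem:adam} gives
$j\leq z\log(4k/z)$, that is, $y\leq\lambda+1+\log y$.
As $\log y\leq1+y/2$, we get $y\leq2\lambda+4\leq6\lambda$.
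\hfill\qed
\end{proof}

\subsection{The number of colors ensured with $b$ bits}

\begin{corollary}[Colors ensured with $b$ bits]
\label{cor:bits}
There are constants $\gamma,K>0$ such that for all integers $k\geq1$ and $b$ with
$K(\log\log4k)^3\leq b\leq k$,
$$\gamma\, b\log(2k/b)\ \leq\ \col(k,b)\ \leq\ 4\,b\log(2k/b).$$
\end{corollary}

\begin{proof}
The upper bound is trivial for $b=k$. For $b<k$, it follows from
Lemma~\ref{lem:eve} with $z=b+1$.

For the lower bound, let $\Lambda=\log(2k/b)$ and
$j=\lfloor b\Lambda/(4C)\rfloor$, where $C$ is the constant of
Theorem~\ref{thm:main}. We have $1\leq\Lambda\leq2k/b$ and $b\geq K$.
So if $K\geq4C$, then $1\leq j\leq k$ and $j\geq b\Lambda/(8C)$.
Next, $\log(2k/j)\geq\Lambda-\log(\Lambda/4)\geq\Lambda/2$, which gives
$Cj/\log(2k/j)\leq b/2$. Finally,
$$\log(2j)\leq\log b+\log\log4k\leq\log b+(b/K)^{1/3},$$
so $C\log^3(2j)\leq b/2$ if $K$ is large enough.
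Theorem~\ref{thm:main} now gives $\mem_E(k,j)\leq2^b$.
\hfill\qed
\end{proof}

In particular, for any fixed $\alpha>0$, the number of colors that can always
be ensured with $k^\alpha$ states is $\Theta(\log^2k)$, whereas selecting the
colors in advance gives $\Theta(\log k)$ by the bound $2^j-1$.

The corollary does not extend to all values of $b$.
Consider a star where Eve owns the center, and each of $k$ leaves has its own
color and leads back to the center. Starting from the center, she wins, but
with $m$ states she visits at most $m$ leaves.
Hence $\mem_E(k,j)\geq j$ and $\col(k,b)\leq2^b$.
For $1\leq b\leq\log\log k$, this is $o(b\log(2k/b))$ as $k$ grows.

\section{Restrictions on the games}
\label{sec:special}

We look more closely at two situations.
When there are very many colors, the additive term of Theorem~\ref{thm:main}
dominates, and we can reduce it.
When the arena has polynomial size, the games of the previous section are not
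available, and we need another lower bound.

\subsection{Games with very many colors}

If $k\geq2^j$, Theorem~\ref{thm:main} gives $j^{O(\log^2j)}$ states.
With still more colors we can afford many repeated hits, and binary labels suffice.

\begin{theorem}[Quasi-polynomial memory]
\label{thm:quasi}
If $j\geq2$ and $k\geq2^{4j^4}$, then $\mem_E(k,j)$ and $\mem_A(k,j)$ are at
most $j^{O(\log j)}$.
\end{theorem}

\begin{proof}
The families $\cS_0=\set{\set{0,1}}$ and $\cS_1=\set{\set{0},\set{1}}$ form a
sieve of length $1$ and size $3$.
Apply Lemma~\ref{lem:chain} with $s=2$ and $d=\lceil4\log j\rceil$, so that
$j^4\leq L<2j^4$.
The separator has $2^{2L-1}\leq k$ letters and size at most
$3L^{2d+1}=j^{O(\log j)}$.
By the second bound of the lemma, accepted words contain at least $j$ distinct
letters. We conclude with Lemma~\ref{lem:product}.
\hfill\qed
\end{proof}

\subsection{Arenas of polynomial size}

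To make the arena small, we let Eve spell out her offers one color at a time,
and we keep track of their sizes instead of the set $R$.

\begin{theorem}[Lower bound on small arenas]
\label{thm:small}
For every $k\geq2$, there is a game with $k$ colors and $O(k^3)$ vertices,
acyclic except for a final self-loop and won by Eve, where no strategy with $m$
states ensures more than $2\sqrt{k\ln(km)}+1$ colors.
\end{theorem}

\begin{proof}
The game has stages $r=k,k-1,\ldots,1$, followed by a sink.
In stage $r$, Eve proposes colors in strictly increasing order, her $h$-th
proposal being at most $k-r+h$. Adam accepts or declines each proposal, and
must accept the $r$-th one. When he accepts a color, the play visits a vertex
with this color only, and the stage ends. No other vertex has a color.
A vertex only needs to record its type, the stage, the number of proposals made
and the last of them, so there are $O(k^3)$ vertices.
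Eve wins by proposing in stage $r$ the $r$ colors not yet seen.

Consider a strategy with $m$ states. The stage $r$ and the memory state at its
start determine the set of $r$ colors that Eve proposes if Adam keeps
declining, and he can obtain any color of this set.
There are at most $km$ such sets. Let $\rho=\sqrt{k\ln(km)}$.
The probability that $\lceil\rho\rceil$ independent uniform colors avoid a
given set of size greater than $\rho$ is less than $e^{-\rho^2/k}=1/(km)$.
So some set $X$ of at most $\lceil\rho\rceil$ colors meets all the sets arising
in stages $r>\rho$. In these stages Adam accepts a color of $X$.
The remaining stages add at most $\rho$ colors.
\hfill\qed
\end{proof}

\medskip\noindent{\bf Open problems.}
For fixed $j$, the number $\mem_E(k,j)$ is non-increasing in $k$, and its limit
lies between $j$ and $j^{O(\log j)}$. We do not know whether this limit is
polynomial in $j$.
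We also leave open the exact trade-off on arenas of size polynomial in $k$.
There, the number of colors that polynomial memory always ensures is
$\Omega(\log^2k)$ by Corollary~\ref{cor:bits}, and $O(\sqrt{k\log k})$ by
Theorem~\ref{thm:small}.

\begin{thebibliography}{FHKS15}

\bibitem[BC18]{BC18}
M.~Boja\'nczyk and W.~Czerwi\'nski.
\newblock \emph{An Automata Toolbox}.
\newblock Lecture notes, University of Warsaw, 2018.

\bibitem[BFH+26]{BFH26}
S.~Bose, N.~Fijalkow, D.~Hausmann, F.~Horn, S.~Paul, S.~Schewe, and T.~Zhanabekova.
\newblock Generalised reachability games.
\newblock arXiv:2607.14199, 2026.

\bibitem[BHP+25]{BHP25}
S.~Bose, D.~Hausmann, S.~Paul, S.~Schewe, and T.~Zhanabekova.
\newblock Generalised reachability games revisited.
\newblock arXiv:2509.14091, 2025.

\bibitem[CGS22]{CGS22}
A.~Chakrabarti, P.~Ghosh, and M.~Stoeckl.
\newblock Adversarially robust coloring for graph streams.
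\newblock In \emph{ITCS}, 2022.

\bibitem[CK16]{CK16}
A.~Chakrabarti and S.~Kale.
\newblock Strong fooling sets for multi-player communication with applications
to deterministic estimation of stream statistics.
\newblock In \emph{FOCS}, 2016. ECCC TR16-111.

\bibitem[CS23]{CS23}
A.~Chakrabarti and M.~Stoeckl.
\newblock Finding missing items requires strong forms of randomness.
\newblock arXiv:2310.03634, 2023.

\bibitem[FH10]{FH10}
N.~Fijalkow and F.~Horn.
\newblock The surprising complexity of generalized reachability games.
\newblock arXiv:1010.2420, 2010.

\bibitem[FHKS15]{FHKS15}
N.~Fijalkow, F.~Horn, D.~Kuperberg, and M.~Skrzypczak.
\newblock Trading bounds for memory in games with counters.
\newblock In \emph{ICALP}, 2015. arXiv:1709.03121.

\bibitem[Nei26]{Nei26}
D.~Neider.
\newblock Lower bounds on Adam's memory in generalized reachability games with
target sets of size two.
\newblock arXiv:2611.38855, 2026.

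\bibitem[Ohl22]{Ohl22}
P.~Ohlmann.
\newblock Characterizing positionality in games of infinite duration over
infinite graphs.
\newblock arXiv:2205.04309, 2022.

\bibitem[Sto23]{Sto23}
M.~Stoeckl.
\newblock Streaming algorithms for the missing item finding problem.
\newblock In \emph{SODA}, 2023. arXiv:2211.05170.

\end{thebibliography}

\end{document}
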